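# Size-Independent Cyclic Pursuit in the Plane: An Obstruction for Identical Frame-Independent Laws and Its Removal by One Weaker Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a pursuit law, designed once, can make consensus globally asymptotically stable on directed cycles of every length. The agents move in the plane, obey $p(d/dt)x_j=u_j$, and measure the relative state of one leader. Consider identical, time-invariant, memoryless laws that commute with rotations and satisfy a mild regularity condition, which admits discontinuous sliding mode laws. A successful law of this kind exists if and only if $p$ is neutrally stable. Otherwise, each such law fails on all sufficiently long cycles. For double integrators, the only regularity needed is measurability and local boundedness. The proof rests on a Nyquist-type necessary condition for nonlinear systems with rotational symmetry. Heterogeneity removes the obstruction. If $p$ has no root in the open right half-plane, one bounded law gives finite-time consensus on every cycle, provided one gain is smaller in magnitude than all the others by a prescribed, arbitrarily small margin.

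## I. Introduction

In cyclic pursuit, each of $n$ agents steers towards the next one on a directed cycle. First-order agents can do this successfully without knowing $n$ [2], [3]. Mukherjee and Kumar [1] proved that the law $\dot x_j=w_j\,\mathrm{sign}(x_{j+1}-x_j)$ gives finite-time consensus for all positive gains. They also found how negative one gain may be, and proposed higher-order agents for further study. In their setting, unequal gains serve to select the consensus value, and equal gains converge as well.

For higher-order agents, size matters. Double integrators with a fixed linear controller become unstable on long directed cycles [4]–[6]. Tegling, Bamieh and Sandberg [6] call this a scale fragility, and show that from order three it also affects undirected lattices. Tuna [7] showed the role of neutral stability when one linear gain must serve all networks. Known remedies use information from several hops away [8], or adaptive gains that never decrease [9].

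These negative results concern linear laws. Linearization cannot extend them to finite-time laws, which are not Lipschitz at consensus. A sliding mode follower can even track its leader exactly, which suggests that the fragility might disappear. The closest nonlinear result is that of Farnam and Sarlette [10], who prove that identical sampled controllers cannot bound the response of a chain to disturbances uniformly in its length. Their result does not decide whether undisturbed cycles can all be stable.

This paper answers that question for planar agents with no common compass. First, a Nyquist-type condition is shown to be necessary for the stability of rotationally symmetric nonlinear loops. Second, under Assumptions 1 and 2 below, an identical memoryless law is shown to exist for all cycles exactly when the agents are neutrally stable. The exact condition for undirected toric lattices follows too. Third, for double integrators, the obstruction is extended to a class of dynamic controllers, and to relay laws on the line with any odd increasing switching curve. Finally, a single weaker agent is shown to restore global finite-time consensus, with bounded inputs, whenever the agents are not exponentially unstable. Thus the heterogeneity that is optional in [1] becomes indispensable, within this class of laws, for integrators of order two and higher.

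The topological argument descends from the index obstruction to stability [11], [12] and from equivariant degree theory [13]. The positive result combines the merging mechanism of [1] with Korobov's controllability function [14]. The need for one exceptional agent has a discrete precedent in Dijkstra's self-stabilizing rings [15].

Section II collects the tools, and Section III states the problems. Sections IV and V treat identical and heterogeneous gains, respectively. Section VI gives closed-form examples, and Section VII lists what remains open.

## II. Mathematical Foundations

### A. Consensus via Cyclic Pursuit

The plane is identified with $\mathbb C$. Let $p$ be a real monic polynomial of degree $m\ge1$. Agent $j$ (modulo $n$) obeys $p(d/dt)x_j=u_j$. Its state $X_j=(x_j,\dot x_j,\dots,x_j^{(m-1)})^T$ satisfies $\dot X_j=AX_j+bu_j$, where $A$ is the companion matrix of $p$ and $b=(0,\dots,0,1)^T$. With $v(s)=(1,s,\dots,s^{m-1})^T$,

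$$(sI-A)v(s)=p(s)b. \tag{1}$$

Agent $j$ measures $\xi_j=X_{j+1}-X_j$, whose first entry is denoted by $e_j$. With a law $f:\mathbb C^m\to\mathbb C$ and real gains $w_j$, the errors obey

$$\dot\xi_j=A\xi_j+b(u_{j+1}-u_j),\qquad u_j=w_jf(\xi_j),\qquad \sum_j\xi_j=0. \tag{2}$$

The polynomial $p$ is *neutrally stable* if it has no root with positive real part and its roots on the imaginary axis are simple. The origin counts as an imaginary root.

### B. Sliding Modes and Stability

Every law $f$ is measurable and locally bounded. Its Filippov regularization [16] is

$$F(\xi)=\bigcap_{r>0}\ \bigcap_{\operatorname{meas}Z=0}\overline{\mathrm{co}}\,f\big(B(\xi,r)\setminus Z\big).$$

This map is upper semicontinuous, with nonempty compact convex values. Solutions of (2) are understood with $u_j\in w_jF(\xi_j)$ almost everywhere.

**Definition 1.** A system is globally asymptotically stable (GAS) if its origin is Lyapunov stable and every solution converges to it. The agents *achieve consensus* if their error system is GAS. Consensus is *finite-time* if, in addition, every solution reaches the origin.

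The converse theorem of Clarke, Ledyaev and Stern [17] will be used. If an upper semicontinuous differential inclusion with nonempty compact convex values is GAS, then there is a smooth, proper, positive definite $V$ such that $dV(y)[Y]<0$ for every $y\ne0$ and every permitted velocity $Y$. If the inclusion commutes with rotations, averaging over them makes $V$ rotation invariant. Such a $V$, which has no critical point except the origin, is called an *invariant Lyapunov function*.

### C. An Index for Symmetric Vector Fields

Let rotations act on $y=(\zeta,\mu)\in\mathbb C^M\times\mathbb R^l$ by $(\zeta,\mu)\mapsto(e^{i\alpha}\zeta,\mu)$, and let $S$ be the unit sphere. Let $Y=(Y_1,Y_2):S\to\mathbb C^M\times\mathbb R^l$ be continuous and commute with rotations. Put

$$\Psi(y,s)=\big(s\zeta-Y_1(y),\,-Y_2(y)\big),\qquad \operatorname{Re}s\ge0.$$

Call $Y$ *admissible* if $\Psi$ has no zero with $\operatorname{Re}s=0$. Symmetry gives $Y_1=0$ wherever $\zeta=0$, so an admissible field has $Y_2\neq0$ there. The zeros of $\Psi$ therefore form a compact subset of $\{\zeta\ne0,\ \operatorname{Re}s>0\}$.

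Modulo rotations, this region is the product of $\mathbb{CP}^{M-1}$, an open $l$-ball and a half-plane. It is an oriented manifold of dimension $2M+l$, and $\Psi$ is a section of an oriented vector bundle of the same rank. Let $\operatorname{ind}Y$ be the signed number of its zeros, that is, its intersection number with the zero section [18, Ch. 5].

This integer vanishes if there are no zeros. It equals a Brouwer degree if one chart contains all the zeros. It is unchanged by symmetric homotopies of $\Psi$ whose zeros stay in a compact part of the region, and in particular by homotopies of admissible fields.

## III. Problem Formulation

**Problem 1.** Determine the polynomials $p$ for which one law $f$, used with $w_j\equiv1$, achieves consensus for every $n$.

**Problem 2.** Determine the polynomials $p$ for which one bounded law achieves finite-time consensus for every $n$ when one agent is slightly weaker than the others.

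**Assumption 1.** The law is frame-independent: $f(e^{i\alpha}\xi)=e^{i\alpha}f(\xi)$ for all real $\alpha$.

**Remark 1.** This says that the input does not depend on how an agent orients its coordinate axes. The classical pursuit law $e/|e|$ has this property. Applying the signum function separately along two fixed axes does not.

Write $\hat v(s)=v(s)/|v(s)|$. Let $i\nu_r$ denote the distinct imaginary roots of $p$, and $k_r$ their multiplicities.

**Assumption 2.** On a punctured neighbourhood of each $\nu_r$, there is a locally Lipschitz selection $u(\nu)\in F(\hat v(i\nu))$ that has one-sided limits at $\nu_r$ and satisfies $(\nu-\nu_r)u'(\nu)\to0$.

**Remark 2.** Assumption 2 places no restriction on $f$ near consensus. It holds if $f$ is locally Lipschitz away from the origin. It also holds if $f$ is definable in an o-minimal structure, as is any law built from the real coordinates of $\xi$ by finitely many algebraic operations, real powers, real exponentials, logarithms and case distinctions. Indeed, $F$ is then definable and has a definable selection, which is piecewise $C^1$ with one-sided limits [19]. The components of $(\nu-\nu_r)u'$ also have one-sided limits, possibly infinite, and these must vanish because $u$ is bounded.

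## IV. Consensus with Identical Gains

### A. A Nyquist-Type Necessary Condition

For $\varepsilon\in\mathbb C\setminus\{0\}$, consider the single loop

$$\dot\xi\in A\xi+\varepsilon\, bF(\xi),\qquad \xi\in\mathbb C^m. \tag{3}$$

**Lemma 1.** *Under Assumption 1, if (2) achieves consensus with $w_j\equiv1$, then (3) is GAS for $\varepsilon=e^{\pm2\pi i/n}-1$.*

*Proof.* Put $\omega=1+\varepsilon$, and let $\xi$ solve (3) with input $u\in F(\xi)$. The regular polygon $X_j=\omega^j\xi/\varepsilon$, with inputs $u_j=\omega^ju$, solves the agent equations. Its errors are $\xi_j=\omega^j\xi$, and $u_j\in F(\xi_j)$. ∎

**Remark 3.** These polygons remain solutions if Filippov's construction is applied to (2) as a whole. If $f$ is approximately continuous at $\xi$, then $(f(\xi_j))_j$ is approximately continuous at $(\omega^j\xi)_j$ within $\{\sum\xi_j=0\}$, because each coordinate projection is onto. Such points $\xi$ have full measure. Taking limits and convex hulls shows that $(\omega^ju)_j$ is permitted for every $\xi$ and every $u\in F(\xi)$.

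**Lemma 2.** *If $V$ is an invariant Lyapunov function and $dV[Y]<0$ on $S$, then $Y$ is admissible and $\operatorname{ind}Y=0$.*

*Proof.* A zero with $s=i\nu$ would give $Y=(i\nu\zeta,0)$, a direction in which $dV$ vanishes. Hence $Y$ is admissible, as are all convex combinations of $Y$ and $-\nabla V$. It suffices to treat $Y=-\nabla V$.

Let $y_t=(\zeta_t,\mu_t)$ be the flow of $-\nabla V$ from $y$. Choose $T$ with $|y_T|<1$ for all $y\in S$. For $0<t\le T$, set

$$\Psi_t(y,s)=\Big(s\,\frac{\zeta+\zeta_t}{2}+\frac{\zeta-\zeta_t}{t},\ \frac{\mu-\mu_t}{t}\Big). \tag{4}$$

This extends continuously to $\Psi_0=\Psi$. For $t>0$, a zero satisfies

$$(1+ts/2)\zeta=(1-ts/2)\zeta_t,\qquad \mu_t=\mu. \tag{5}$$

Zeros could leave a compact part of the region in three ways.

- At $\operatorname{Re}s=0$, (5) makes $y_t$ a rotation of $y$.
- At $\zeta=0$, symmetry gives $\zeta_t=0$, so $y_t=y$.
- As $|s|\to\infty$, a limit point satisfies $y_t=(-\zeta,\mu)$.

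For $t>0$, each case contradicts $V(y_t)<V(y)$. At $t=0$, the first case is excluded by admissibility. The other two give $\zeta=0$ and $\nabla_\mu V=0$, hence a critical point of $V$ on $S$.

The homotopy therefore preserves the index. At $t=T$, (5) and $\operatorname{Re}s\ge0$ would give $|\zeta_T|\ge|\zeta|$, and so $|y_T|\ge1$. Thus $\Psi_T$ has no zeros. ∎

Define

$$P(s)=\frac{p(s)}{|v(s)|},\qquad \Gamma=\{(\nu,u):\nu\in\mathbb R,\ u\in F(\hat v(i\nu))\},\qquad \chi(\nu,u)=P(i\nu)-\varepsilon u.$$

On $\Gamma$, the variable $u$ is bounded, while $|P(i\nu)|\to\infty$ as $|\nu|\to\infty$. The part of $\Gamma$ over any interval is connected, since $F$ is upper semicontinuous with connected values.

**Lemma 3.** *Under Assumption 1, suppose (3) is GAS. Then $\chi$ does not vanish on $\Gamma$ and has a continuous argument there. This argument increases by exactly $m\pi$ between $\nu=-\infty$ and $\nu=+\infty$.*

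*Proof.* Let $V$ be an invariant Lyapunov function. Identify $\nabla V$ with a vector in $\mathbb C^m$ and let $\beta(\xi)$ be its last entry, so that $dV[bz]=\operatorname{Re}(\bar\beta z)$.

Wherever $\beta=0$ on $S$, one has $dV[A\xi]<0$. By compactness, the field $Y=A\xi-\kappa\beta b$ satisfies $dV[Y]<0$ on $S$ for large $\kappa$. Lemma 2 gives $\operatorname{ind}Y=0$.

The first $m-1$ equations of $s\xi=Y(\xi)$ force $\xi$ to be a multiple of $v(s)$. All zeros therefore lie in the chart $\xi\propto(1,z_1,\dots,z_{m-1})$. In this chart, $s$ and the quantities $sz_{k-1}-z_k$, with $z_0=1$, are global coordinates. Up to a positive factor, these quantities are the first $m-1$ components of $\Psi$. By (1) and the reduction property of the degree, $\pm\operatorname{ind}Y$ is the degree on the right half-plane of

$$\tilde\chi(s)=P(s)+\kappa\beta(\hat v(s)).$$

On a large right semicircle, traversed counterclockwise, $\tilde\chi/P\to1$ and the argument gains $m\pi+o(1)$. Since the degree is zero, $\arg\tilde\chi(i\nu)$ gains $m\pi$ as $\nu$ runs over $\mathbb R$.

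At $\xi=\hat v(i\nu)$, (1) gives $A\xi=i\nu\xi-P(i\nu)b$, and invariance gives $dV[i\nu\xi]=0$. The decrease of $V$ along (3) and along $Y$ then reads

$$\operatorname{Re}(\bar\beta\chi)>0,\qquad \operatorname{Re}(\bar\beta\tilde\chi)>0.$$

Hence $\chi/\tilde\chi$ avoids $(-\infty,0]$. It also tends to $1$ as $|\nu|\to\infty$. Adding its principal argument to $\arg\tilde\chi(i\nu)$ gives the required argument of $\chi$. ∎

**Remark 4.** For linear $f$, this is the Mikhailov form of the Nyquist criterion. Here it is an exact necessary condition, and it involves $F$ only along one curve on the unit sphere. No behaviour of the law near consensus, or at large errors, can compensate for its violation.

**Lemma 4.** *Under Assumptions 1 and 2, there exist $\varepsilon_0>0$ and sectors $C_r\subset\mathbb C$, each with vertex $0$ and opening less than $\pi$, with the following property. If (3) is GAS and $|\varepsilon|<\varepsilon_0$, then:*

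1. *$p$ has no root with positive real part;*
2. *$k_r\le2$ for every $r$;*
3. *$\bar\varepsilon\in C_r$ whenever $k_r$ is even.*

*For $p=s^m$ with $m$ even, item 3 holds without Assumption 2.*

*Proof.* If $0\in F(\hat v(i\nu_r))$ for some $r$, Lemma 3 shows that (3) is never GAS. Assume otherwise. Below, $o(1)$ refers to $\varepsilon\to0$.

*Step 1: localization.* Near $\nu_r$, write $t=\nu-\nu_r$, $k=k_r$ and $P(i\nu)=t^kQ_r(\nu)$. With $U=u/Q_r(\nu)$,

$$\chi=Q_r(\nu)\,(t^k-\varepsilon U).$$

Fix disjoint windows $|t|\le t_0$, so small that over each of them $U$ stays in a compact convex set that excludes $0$. Let $C_r$ be the sector generated by this set. Let $\Delta_r$ be the increment of $\arg(t^k-\varepsilon U)$ across the window.

Outside the windows, $\chi/P=1+o(1)$ uniformly. If $p$ has $m_-$ and $m_+$ roots in the open left and right half-planes, their factors contribute $(m_--m_+)\pi$ to the argument. By connectedness and Lemma 3,

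$$2\pi m_++\sum_r(k_r\pi-\Delta_r)=o(1). \tag{6}$$

*Step 2: an even root with $\bar\varepsilon\notin C_r$.* Here $\varepsilon U$ is never real and nonnegative, so $t^k-\varepsilon U$ avoids $(-\infty,0]$. Its principal argument is continuous over the window and is $o(1)$ at both ends. Thus

$$\Delta_r=o(1). \tag{7}$$

For $p=s^m$ with $m$ even, this contradicts (6), which proves the last assertion.

*Step 3: a bound for every root.* Cross the window along the selection of Assumption 2. At $t=0$, join its one-sided limits by a segment, which lies in $\Gamma$. Put $g=t^k/(\varepsilon U)$. Then $g\neq1$, because $\chi\ne0$.

Since $t\,\frac{d}{dt}\ln|g|\to k$ as $t\to0$, the number $t_0$ can be chosen, independently of $\varepsilon$, so that $|g|$ increases strictly with $|t|$ on each side. For small $\varepsilon$, there are then unique points $t_-<0<t_+$ at which $|g|=1$. Use the factorizations

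$$t^k-\varepsilon U=\begin{cases}-\varepsilon U\,(1-g),& t_-\le t\le t_+,\\ t^k(1-1/g),&\text{otherwise.}\end{cases}$$

In both cases the last factor has positive real part.

Let $\vartheta_\pm$ be the values at $t_\pm$ of a continuous argument of $-\varepsilon U$. Since $U\in C_r$, one has $|\vartheta_+-\vartheta_-|<\pi$. Write $-g(t_\pm)=e^{i\alpha_\pm}$ with $|\alpha_\pm|<\pi$. At $t_\pm$, the principal arguments of $1-g$ and $1-1/g$ are $\alpha_\pm/2$ and $-\alpha_\pm/2$. Adding the increments over the three pieces gives

$$\Delta_r=(\vartheta_+-\vartheta_-)+(\alpha_+-\alpha_-)+o(1).$$

The main term has absolute value less than $3\pi$. It is congruent to $k\pi$ modulo $2\pi$, because $\vartheta_\pm+\alpha_\pm$ is an argument of $t_\pm^k$. Consequently, $\Delta_r\le\pi+o(1)$ for odd $k$, and $\Delta_r\le2\pi+o(1)$ for even $k$.

Every term of (6) is therefore nonnegative up to $o(1)$, and so each is $o(1)$. This forces $m_+=0$ and $k_r\le2$. A double root must have $\Delta_r=2\pi+o(1)$, which by (7) requires $\bar\varepsilon\in C_r$. ∎

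### B. Cycles and Lattices

**Theorem 1.** *Consider (2) with $w_j\equiv1$.*

*(a) Suppose $p$ is not neutrally stable. For every $f$ satisfying Assumptions 1 and 2, there is an $n_0$ such that consensus fails for all $n\ge n_0$. If $p=s^m$ with $m$ even, Assumption 2 is not needed.*

*(b) If $p$ is neutrally stable, one smooth, bounded, frame-independent law achieves consensus for every $n$.*

*Proof.* (a) Suppose consensus holds for arbitrarily large $n$. By Lemmas 1 and 4, $p$ has no root with positive real part, and every multiple imaginary root has even multiplicity. The sector of such a root must contain both $e^{2\pi i/n}-1$ and its conjugate. The angle between these numbers is $\pi-2\pi/n$, which exceeds the opening of the sector for large $n$. Hence there is no multiple imaginary root, a contradiction. For $p=s^m$ with $m$ even, only item 3 of Lemma 4 is used.

(b) Choose a real $H>0$ with $A^TH+HA\le0$, and set

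$$y_j=b^TH\xi_j,\qquad u_j=\frac{y_j}{\sqrt{1+|y_j|^2}}.$$

Then $y_j$ is the gradient at $u_j$ of the strictly convex function $E(u)=-\sqrt{1-|u|^2}$. Therefore

$$\frac{d}{dt}\sum_j\xi_j^*H\xi_j\le2\sum_j\operatorname{Re}\big(\bar y_j(u_{j+1}-u_j)\big)\le2\sum_j\big(E(u_{j+1})-E(u_j)\big)=0.$$

If the derivative vanishes, then $(A^TH+HA)\xi_j=0$ and all $u_j$ are equal. The $y_j$ are then equal and sum to zero, so they vanish.

Along a solution on which this persists, $\psi_j=H\xi_j$ satisfies $\dot\psi_j=-A^T\psi_j$ and $b^T\psi_j=0$. Controllability gives $\psi_j=0$. LaSalle's principle completes the proof. ∎

The same lemma settles the undirected case, with the threshold shifted by one.

**Theorem 2.** *Fix $D\ge1$. On the undirected nearest-neighbour lattice $\mathbb Z_n^D$, let $u_j=f\big(\sum_{l\sim j}(X_l-X_j)\big)$. A law satisfying Assumptions 1 and 2 can achieve consensus for all $n\ge3$ if and only if $p$ has no root with positive real part and no imaginary root of multiplicity greater than two. Otherwise, each such law fails for all large $n$.*

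*Proof.* Put $\varepsilon=2\cos(2\pi/n)-2$. The substitution $X_j=e^{2\pi i j_1/n}\xi/\varepsilon$ embeds (3) in the network, as in Lemma 1. Lemma 4 gives necessity.

For sufficiency, define a real polynomial $N$, of degree less than $m$, by

$$\frac{N(s)}{p(s)}=\sum_r\frac1{s-i\nu_r}+\sum_{r:\,k_r=2}\frac1{(s-i\nu_r)^2}.$$

In $p+\lambda N$ with small $\lambda>0$, a simple imaginary root moves by $-\lambda+O(\lambda^2)$. A double root moves by $\pm i\sqrt\lambda-\lambda/2+O(\lambda^{3/2})$. Thus $p+\lambda N$ is Hurwitz for all $\lambda$ in some interval $(0,\lambda_0]$. The nonzero Laplacian eigenvalues lie in $(0,4D]$, so the linear law $\frac{\lambda_0}{4D}N(d/dt)e$ succeeds. ∎

### C. Controllers with Memory

Let $p=s^2$, and give every agent the same controller

$$\dot z_j=h(\xi_j,z_j),\qquad u_j=f(\xi_j,z_j). \tag{8}$$

The state $z=(\eta,\mu)$ consists of finitely many planar vectors $\eta$, such as observer states, and scalars $\mu$, such as adaptive gains. The maps $f$ and $h$ are continuous and commute with simultaneous rotations of $\xi$, $\eta$ and $u$.

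**Assumption 3.** If $e\ne0$ and $h((e,0),z)=0$, then $\operatorname{Re}\big(\bar e\,f((e,0),z)\big)\ne0$.

**Remark 5.** In words, a controller in steady state under a constant position error has a nonzero input component along the line of sight.

**Theorem 3.** *Under Assumption 3, the cycle of double integrators with controllers (8) is not GAS in the variables $(\xi_j,z_j)_j$ for any sufficiently large $n$.*

*Proof.* Suppose it is GAS for arbitrarily large $n$. Solutions in which all agents and all controller states coincide show that $\dot z=h(0,z)$ is GAS. Let $W$ be an invariant Lyapunov function for this system.

For $\varepsilon=e^{2\pi i/n}-1$ and $0\le\tau\le1$, define

$$Y^\tau(e,\dot e,z)=\big(\dot e,\ (1-\tau)\varepsilon f(\xi,z)+\tau|\varepsilon|e,\ h(\xi,z)\big).$$

The polygon construction shows that $Y^0$ is GAS. Lemma 2 gives $\operatorname{ind}Y^0=0$.

*All $Y^\tau$ are admissible for large $n$.* Otherwise, there are zeros $(y_n,i\nu_n)$, with parameters $\tau_n$, along a sequence $n\to\infty$. Pass to a limit $y_n\to(e,\dot e,\eta,\mu)\in S$. Its vector part is nonzero, since otherwise $h(0,\cdot)$ would have a nonzero equilibrium. Hence $\nu_n$ is bounded, and a limit $\nu$ satisfies

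$$\dot e=i\nu e,\qquad i\nu\dot e=0,\qquad h(\xi,z)=(i\nu\eta,0).$$

If $e=0$, then $\xi=0$, and the last equation contradicts $dW[h(0,z)]<0$. Thus $e\ne0$, $\nu=0$, $\dot e=0$ and $h=0$.

Since $\varepsilon/|\varepsilon|\to i$, Assumption 3 gives $\operatorname{Im}(\varepsilon\bar e_nf(y_n))\ne0$ for large $n$. However,

$$-\nu_n^2|e_n|^2=(1-\tau_n)\varepsilon\bar e_nf(y_n)+\tau_n|\varepsilon||e_n|^2.$$

The imaginary part forces $\tau_n=1$, and the real part is then impossible.

*The field $Y^1$ has index $\pm1$.* Its $\xi$-component is $A_1\xi$, where $A_1$ has eigenvalues $\pm\sqrt{|\varepsilon|}$. Keep the block $(sI-A_1)\xi$ of $\Psi$ fixed, and deform the $z$-block in three stages:

1. Move $h(\xi,z)$ linearly to $-\nabla W(z)$.
2. Apply (4), with the flow of $-\nabla W$, up to a time $T$ at which $|z_T|<1$ whenever $|z|\le1$.
3. Shrink $z_T$ linearly to zero.

In each of the three modes of escape listed in Lemma 2, one has $\xi=0$ in the limit, and hence $|z|=1$. The arguments given there exclude escape in the first two stages. In the third stage, escape would require the shrunken $z_T$ to have norm at least one.

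The resulting section is

$$\big((sI-A_1)\xi,\ (s/2+1/T)\eta,\ \mu/T\big).$$

Modulo rotations, it has exactly one zero, at $s=\sqrt{|\varepsilon|}$. This zero is nondegenerate because the eigenvalue is simple. Thus $\operatorname{ind}Y^1=\pm1\ne\operatorname{ind}Y^0$, a contradiction. ∎

**Remark 6.** Theorem 3 requires the controller states to return to zero. It does not conflict with adaptive protocols such as [9], whose gains retain the values they have learned.

### D. Relay Laws on the Line

On the line there are no rotations to exploit. The natural second-order versions of the law in [1] nevertheless fail there too.

**Theorem 4.** *Let $w>0$, and let $\phi:\mathbb R\to\mathbb R$ be continuous, odd and strictly increasing. For every sufficiently large $n$, the scalar cycle $\ddot x_j=w\,\mathrm{sign}(\dot e_j+\phi(e_j))$ has a solution whose errors are either nonzero and periodic, or unbounded.*

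*Proof.* Rescaling $x$ and $\phi$, take $w=1$. Put $\sigma=\dot e+\phi(e)$.

Consider a motion from $(e,\dot e)=(a,-c)$ to $(-a',c')$, with $\ddot e=0$ at first and $\ddot e=2$ afterwards, where $c=\phi(a)>0$ and $c'=\phi(a')\ge c$. Then $\sigma<0$ between its endpoints. Indeed, $\sigma$ decreases from zero in the first phase. In the second phase, $e-\dot e^2/4$ is constant and $-c'\le\dot e<c'$, so $e\le-a'$.

*Case 1: $a/\phi(a)^2$ is not constant on $a>0$.* Put $c=\phi(a)$ and $L=c+2a/c$. The function

$$\frac{c}{2L}=\frac1{2+4a/\phi(a)^2}$$

ranges over a nondegenerate interval. For every large $n$, some $a$ therefore makes $nc/(2L)$ an integer.

Let $y(t)=t(L-t)/2$ on $[0,L]$, extend it by $y(t+L)=-y(t)$, and set $x_j(t)=y(t+jc)$. Then $x_n=x_0$. On $[0,L]$, the error $e_0$ performs the motion above with $(a',c')=(a,c)$, while $\ddot x_0=-1$. By symmetry, the law holds for all agents at almost all times.

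*Case 2: $a/\phi(a)^2\equiv C$.* Let $n>2+4C$, $q>1$ and $\rho=q^{n/2}$. Define $u$ on $t>0$ by $u=-1$ on $(1,\rho)$ and $u(\rho t)=-u(t)$. Set

$$y(t)=\int_0^t(t-s)u(s)\,ds,\qquad x_j(t)=q^{-2j}y(q^jt).$$

Since $y(\rho t)=-\rho^2y(t)$, one has $x_n=x_0$. On $(1,\rho)$, the acceleration $\ddot e_0$ is zero except on a final interval of length $\ell=\rho-\rho/q$, where it equals $2$.

Write $(e_0,\dot e_0)(1)=(a,-c)$. The scaling relation gives $(e_0,\dot e_0)(\rho)=(-\rho^2a,\rho c)$. Integration yields

$$c=\frac{2\ell}{1+\rho},\qquad \frac{a}{c^2}=\frac1{1+\rho^2}\Big[\frac{\rho^2-1}{2\ell}-\frac{(1+\rho)^2}{4}\Big].$$

The last expression tends to $(n-2)/4>C$ as $q\to1$, and to $-1/4$ as $q\to\infty$. For some $q$ it equals $C$, which means $c=\phi(a)$. The opening observation and the scaling symmetry then verify the law almost everywhere. Finally, $|e_0(\rho^k)|=\rho^{2k}a\to\infty$. ∎

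## V. Finite-time Heterogeneous Consensus

### A. Pursuit Strategy

Suppose $p$ has no root with positive real part. Fix a margin $\delta>0$, put $\gamma=\delta/(m2^m)$, and define, following [14],

$$G(\theta)=\int_0^\theta(\theta-t)\,e^{-At}bb^Te^{-A^Tt}\,dt.$$

By controllability, $G$ and $G'$ are positive definite for $\theta>0$. Also $G(0)=0$, and the least eigenvalue of $G$ tends to infinity with $\theta$. For $\xi\ne0$, the equation

$$\xi^*G(\Theta)^{-1}\xi=\gamma^2 \tag{9}$$

therefore has a unique solution $\Theta(\xi)>0$, which is smooth in $\xi$. With $\Theta(0)=0$, this function is continuous, proper and rotation invariant. The pursuit law is

$$f_\delta(\xi)=\frac{\sigma(\xi)}{|\sigma(\xi)|},\qquad \sigma(\xi)=b^TG(\Theta(\xi))^{-1}\xi, \tag{10}$$

with $f_\delta=0$ where $\xi=0$ or $\sigma=0$. It satisfies Assumption 1 and depends only on $p$ and $\delta$.

**Lemma 5.** *Let $\dot\xi=A\xi+b\tilde u$, where $\tilde u$ is bounded and $\operatorname{Re}(\bar\sigma\tilde u)\le-\delta|\sigma|$ whenever $\xi\ne0$. Then $\xi(t)=0$ for all $t\ge\Theta(\xi(0))$.*

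*Proof.* Integration by parts gives $AG+GA^T=\theta bb^T-G'$. With $\psi=G(\Theta)^{-1}\xi$, differentiation of (9) yields

$$(1+\dot\Theta)\,\psi^*G'(\Theta)\psi=\Theta|\sigma|^2+2\operatorname{Re}(\bar\sigma\tilde u). \tag{11}$$

It suffices to show that $\Theta|\sigma|\le2\delta$, for then $\dot\Theta\le-1$ whenever $\xi\neq0$.

The estimate uses the device behind Turán's power sum inequalities [20]. Put $y(t)=b^Te^{-A^Tt}\psi$, so that

$$y(0)=\sigma,\qquad \int_0^\Theta(\Theta-t)|y(t)|^2dt=\gamma^2.$$

For $\tau\ge0$, the eigenvalues $z_k$ of $e^{-A^T\tau}$ satisfy $|z_k|\ge1$. The Cayley–Hamilton identity $\prod_k(I-e^{-A^T\tau}/z_k)=0$ expresses $y(0)$ through $y(l\tau)$, $1\le l\le m$, with coefficients of modulus at most $\binom ml$. Hence

$$|\sigma|^2\le4^m\sum_{l=1}^m|y(l\tau)|^2.$$

Integrating over $0\le\tau\le\Theta/(2m)$ gives

$$\frac{\Theta}{2m}|\sigma|^2\le m4^m\int_0^{\Theta/2}|y|^2dt\le\frac{2m4^m\gamma^2}{\Theta}.$$

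Thus $\Theta|\sigma|\le m2^{m+1}\gamma=2\delta$. ∎

**Theorem 5.** *Suppose $p$ has no root with positive real part. Let $u_j=w_jf_\delta(\xi_j)+d_j(t)$, with measurable disturbances $|d_j|\le\bar d$. Suppose that some agent, labelled $n$, satisfies*

$$w_j\ge|w_n|+2\bar d+\delta\qquad\text{for all }j\ne n. \tag{12}$$

*Then the agents achieve finite-time consensus for every $n\ge2$, both in the plane and on the line. If $p$ has a root with positive real part, no bounded law achieves consensus.*

*Proof.* At all times, $|u_n|\le|w_n|+\bar d$. Set $T_n=0$ and proceed downwards from $j=n-1$.

Suppose $u_{j+1}=u_n$ almost everywhere after time $T_{j+1}$. With $\sigma_j=\sigma(\xi_j)$, (12) gives

$$\operatorname{Re}\big(\bar\sigma_j(u_{j+1}-u_j)\big)\le(|w_n|+2\bar d-w_j)|\sigma_j|\le-\delta|\sigma_j|.$$

By Lemma 5, $\xi_j=0$ after the time

$$T_j=T_{j+1}+\Theta\big(\xi_j(T_{j+1})\big). \tag{13}$$

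Equation (2) then gives $u_j=u_{j+1}=u_n$ almost everywhere, which continues the induction. After $T_1$, the remaining error $\xi_n=-\sum_{j<n}\xi_j$ vanishes too.

Since the inputs are bounded, $|\xi_j(t)|\le K(|\xi_j(0)|+t)$ for $t\le1$ and some constant $K$. By (13), $T_1$ tends to zero with the initial errors, and so does the largest error on $[0,T_1]$. This proves Lyapunov stability. The same argument applies to real states.

If $p$ has a root with positive real part, a sufficiently large error in the corresponding mode grows under any bounded inputs. ∎

### B. Merits of Heterogeneity

**Remark 7.** The law (10) satisfies Assumption 2. At $\hat v(i\nu_r)$ the free motion is a rotation, so $\dot\Theta=0$. Then (11) shows that $\sigma\ne0$, and $f_\delta$ is smooth nearby. Consequently, when $p$ has a multiple imaginary root, this very law fails on long cycles with gains $(1,\dots,1)$. For $\delta\le1$, it succeeds on all cycles with gains $(1,\dots,1,1-\delta)$. No agent needs to know which one is weaker.

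**Remark 8.** Let $\bar d=0$ and $W_{\min}=\min_{j\ne n}w_j$. Every gain with $|w_n|<W_{\min}$ is covered by a suitable $\delta$. The negative-gain range $w_n>-W_{\min}$ of [1] is thus attainable at every order.

Nonlinearity is also needed, since unequal gains in a fixed positive range do not rescue a linear law.

**Lemma 6.** *Suppose $p$ has an imaginary root $s_0$ of multiplicity $k\ge2$. A fixed linear law $f=N(d/dt)e$, with gains in a fixed compact subset of $(0,\infty)$, fails for all large $n$.*

*Proof.* If $N(s_0)=0$, then $x_j=c_je^{s_0t}$ is a solution for arbitrary $c_j$. Otherwise, a mode $x_j=c_je^{st}$ with unequal $c_j$ exists whenever

$$\sum_j\log\Big(1+\frac{p(s)}{w_jN(s)}\Big)=\pm2\pi i.$$

Put $s=s_0+n^{-1/k}z$. Any sequence of cycles with $n\to\infty$ has a subsequence along which the left side converges locally uniformly to $Cz^k$, with $C\ne0$. The $2k\ge4$ solutions of $Cz^k=\pm2\pi i$ are equally spaced on a circle, so one has positive real part. Hurwitz's theorem then gives an unstable mode for large $n$. ∎

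## VI. Examples

All three examples concern double integrators and are exact.

**Example 1.** In the plane, take the unit-vector law $f=(e+\dot e)/|e+\dot e|$ with unit gains. For every $n\ge3$, it sustains the rotating polygon

$$e_j=Re^{i(\nu t+2\pi j/n)},\qquad \nu=\cot\frac\pi n,\qquad R=2\sin\frac\pi n\,\tan^2\frac\pi n.$$

**Example 2.** On the line, take $\ddot x_j=\mathrm{sign}(e_j+\dot e_j)$. The choice $a=c=4/(n-2)$ in the proof of Theorem 4 gives a periodic wave for every $n\ge3$.

**Example 3.** The law (10) becomes $f_\delta=(2e+\Theta\dot e)/|2e+\Theta\dot e|$, where $\Theta$ is the positive root of

$$\frac{\delta^2}{64}\Theta^4=36|e|^2+24\,\Theta\operatorname{Re}(\bar e\dot e)+6\,\Theta^2|\dot e|^2.$$

With $\delta=0.01$ and unit gains, it fails on all sufficiently long cycles. Lowering any one gain to $0.99$ gives global finite-time consensus on every cycle.

## VII. Conclusions

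For regular, memoryless, frame-independent pursuit in the plane, identical laws can serve cycles of every length exactly when the agents are neutrally stable. The scale fragility of higher-order pursuit therefore persists under nonlinear and discontinuous feedback. One slightly weaker agent enlarges the feasible class to all agents of the form considered that are not exponentially unstable, which is the most that bounded inputs allow.

Several questions remain open. On the line, the obstruction has been proved only for the relay laws of Theorem 4, and general planar laws that use a common compass are not covered. Neither are time-varying or hybrid laws. It is not known whether Assumption 2 can be removed for general $p$. Finally, although the law in Theorem 5 is independent of $n$, no such claim is made for the consensus time, whose best possible growth remains to be found.
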